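# Perfect Critics, Collapsed Generators: Exponentially Long Mode Collapse in Kernel-Regime WGANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Milne, Bilocq and Nachman observed that training the generator of a Wasserstein GAN moves samples in directions poorly aligned with those prescribed by the critic, and suggested that this can stall training. We prove that it can, for an exponentially long time, even when the critic is exactly optimal. We study full-batch gradient descent with a polynomially small step size on an infinitely wide, randomly initialized generator in the neural tangent regime. The kernels have power-law coefficients, as for a two-layer ReLU network. The target is fixed and finitely supported, and the latent dimension $k$ tends to infinity.

For targets on the line we find a sharp threshold. If a two-point target gives mass less than $1/4$ to its lighter point, then with high probability the generator collapses onto the heavier point and stays there until time $e^{ck}$. If that mass exceeds $1/4$, the generator beats every constant generator in polynomial time. On the line, the generatorless Trust the Critics algorithm reaches any accuracy from the same initial distribution in a number of steps independent of $k$. In high data dimension we exhibit targets for which the generator collapses onto a point carrying an arbitrarily small fraction of the data.

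## 1. Introduction

A Wasserstein GAN (WGAN) [1] fits a distribution $\nu$ on $\mathbb R^d$ by the image $\mu=G_\#\zeta$ of a latent distribution $\zeta$ under a generator network $G$. The loss is
$$W_1(\mu,\nu)=\sup_{u\in 1\text{-Lip}}\int u\,d\mu-\int u\,d\nu ,$$
and a second network, the critic, searches for a maximizer, which is called a Kantorovich potential. One of the original arguments for the method was that training the critic to optimality prevents mode collapse.

Milne, Bilocq and Nachman [15] drew attention to a weak point that no critic can repair. An optimal critic asks each sample to move along $-\nabla u$, but the samples share the parameters of $G$ and cannot move independently. Late in training, the measured cosines between the requested and actual directions were about $0.1$. This led the authors to Trust the Critics (TTC), which applies the map $I-\eta\nabla u$ to the samples directly.

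Their measurements leave open whether misalignment does lasting harm. A sufficiently wide generator can move in every direction, though at unequal speeds, so one might expect only a moderate slowdown. We show that the cost can be exponential in the latent dimension $k$, for almost all random initializations, on a target as simple as a biased coin.

Our results concern finitely supported targets and an infinitely wide generator in the kernel regime, trained by full-batch gradient descent with small steps. The assumptions are stated in Sections 3 and 4.2. In this setting we make the following contributions:

1. Under a condition involving only transport from Gaussians to $\nu$, we prove that the generated distribution remains nearly Gaussian until time $e^{ck}$ while shrinking to a geometric median of $\nu$ (Theorem 1).
2. On the line we find an explicit number $\Delta(\nu)$ whose sign decides the outcome. If $\Delta>0$, training stays worse than a constant generator for exponential time. If $\Delta<0$, it beats all constant generators in polynomial time (Theorem 2).
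3. We show that the cause is neither the critic nor the capacity of the generator. On the line TTC needs a number of steps independent of $k$, and the same generator approximates $\nu$ in polynomial time when trained by regression (Proposition 1).
4. We show that in high data dimension an arbitrarily light mode can absorb the generated mass (Theorem 3).

Section 2 reviews related work, and Section 3 describes misalignment at infinite width. Section 4 defines the algorithm and states the main results. Section 5 gives comparisons and examples, and Section 6 discusses limitations. All proofs are in Appendix A.

## 2. Related work

The idea that a parametrized generator may be unable to follow its critic appears in [17] and was tested in [15]. The theorems of [15] and its sequel [16] concern generatorless methods, and give no lower bound for a generator. Franceschi et al. [6, 7] describe generator training as a particle flow smoothed by the neural tangent kernel [10]. We use this model, whose convergence is raised as an open problem in [6].

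The closest account of collapse that we know is by Durr et al. [4]. They replace the tangent kernel by a two-valued kernel on finitely many particles, and find numerically a transition that depends on how fast the discriminator learns. We keep the whole kernel and use an exact critic, and our threshold depends only on the target. Yang [22, §7.3] gives a toy example in which a non-differentiable discriminator collapses a generator. A kink in the critic drives our result too; the work lies in showing that none of the infinitely many other directions rescues the generator. Bad local equilibria for kernel discriminators are studied in [2].

On the positive side, Li et al. [13] prove convergence with an optimal discriminator for a parametric mixture of two Gaussians. No et al. [18] prove that an infinitely wide generator facing a finite random-feature critic has no spurious stationary points. That result does not bound the training time.

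We borrow from high-dimensional kernel regression the idea that polynomial degrees are learned one at a time, with the higher degrees acting as noise [8, 9]. Those works treat a quadratic loss and bounded degrees. Here the loss is neither convex nor smooth, and we must reach degrees proportional to $k$. Hermite expansions of functions of random spherical harmonics are also a known tool [14]. For symmetric targets our threshold equals the constant $0.239\ldots$ of $\ell_1$ decoding [5], which comes from the same Gaussian integral.

## 3. Misalignment at infinite width

Let $\zeta$ be uniform on the unit sphere of $\mathbb R^k$. To first order, a gradient step on the parameters $w$ moves the sample $G_w(z)$ by
$$-\eta\int D_wG_w(z)\,D_wG_w(z')^T\,\nabla u(G_w(z'))\,d\zeta(z').$$
In the neural tangent limit [10], the product of Jacobians becomes a fixed kernel $\Theta(z\cdot z')I$. The coordinates of the initial generator $G_0$ become independent centred Gaussian fields with covariance $\Gamma(z\cdot z')$. Misalignment is then the difference between a field $g$ and its image
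$$\mathcal Kg(z)=\int\Theta(z\cdot z')g(z')\,d\zeta(z').$$

Throughout, we assume that $\Gamma(t)=\sum_{j\ge0}\Gamma_jt^j$ and $\Theta(t)=\sum_{j\ge0}\Theta_jt^j$ do not depend on $k$, and that for some $\gamma,\gamma'>0$,
$$\Gamma_j\asymp(1+j)^{-1-2\gamma},\qquad \Theta_j\asymp(1+j)^{-1-\gamma'}.\tag{1}$$
In particular $\mathcal K$ is injective, so no direction is closed to the generator.

For example, take the network $h^{-1/2}\sum_{i\le h}a_i(w_i\cdot z+b_i)_+$ with standard normal parameters, all of them trained. Then $\Gamma$ is a non-terminating power series in $(1+t)/2$ with nonnegative coefficients, and
$$\Gamma''(t)\propto\big((1-t)(3+t)\big)^{-1/2},\qquad\Theta=\Gamma+(1+t)\Gamma'.$$
The singularity at $t=1$ gives (1) with $\gamma=3/4$ and $\gamma'=1/2$.

Informally, collapse arises as follows. The operator $\mathcal K$ moves spherical harmonics of degree $\ell$ at a speed of about $k^{-\ell}$. Suppose that $G$ is a constant plus a Gaussian field made of degrees $\ell$ and higher. The nonlinear part of $\nabla u\circ G$ then lies mostly in much higher degrees, which barely move. The generator therefore follows only the best *affine* approximation to $\nabla u$. If that approximation contracts, degree $\ell$ is erased, and the same situation recurs at degree $\ell+1$.

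## 4. Training with an optimal critic

### 4.1 Background on $L^1$ optimal transport

Fix a target $\nu$ supported on finitely many points $y_i\in\mathbb R^d$. Given $\mu$, let $(X,Y)$ be an optimal coupling for $W_1(\mu,\nu)$. Set $V=(X-Y)/|X-Y|$, with $V=0$ when $X=Y$, and call
$$v(x)=\mathbb E[V\mid X=x]$$
a *critic field* for $\mu$. Every Kantorovich potential satisfies $u(X)-u(Y)=|X-Y|$ almost surely. If $\mu$ has a density, it follows that $v=\nabla u$ holds $\mu$-almost everywhere (see [15, Lemma 1]). Using $v$ lets us avoid questions of differentiability.

Replacing $u$ by $\min_i(u(y_i)+|\cdot-y_i|)$ shows that a potential can always be found in
$$\mathcal U=\Big\{\min_i\big(\psi_i+|\cdot-y_i|\big):\ |\psi_i-\psi_j|\le|y_i-y_j|\Big\}.$$
The loss of the constant generator $G\equiv x$ is $M(x)=\int|x-y|\,d\nu(y)$. We write $M_*$ for its minimum. Its minimizers are the geometric medians of $\nu$.

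### 4.2 The algorithm

Start from the random field $G_0$. Let $\mu_n=(G_n)_\#\zeta$, let $v_n$ be any critic field for $\mu_n$, and set
$$G_{n+1}=G_n-\eta\,\mathcal K(v_n\circ G_n),\qquad 0<\eta\le k^{-\gamma}.\tag{2}$$
We measure time by $t_n=n\eta$, so a small step size does not inflate our lower bounds. We write $m_n$ for the mean of $\mu_n$.

"With high probability" means with probability tending to one as $k\to\infty$, with $\nu,\Gamma,\Theta$ fixed. The constants $c,C>0$ do not depend on $k$, $\eta$ or $n$.

### 4.3 Collapse results

Let $Z$ be standard normal in $\mathbb R^d$. For a Lipschitz function $u$ and a nondegenerate Gaussian $\mathcal N(m,\Sigma)$, define
$$b=\nabla_m\,\mathbb Eu(m+\Sigma^{1/2}Z),\qquad A=\nabla_m^2\,\mathbb Eu(m+\Sigma^{1/2}Z).\tag{3}$$
By Gaussian integration by parts, $b+A(x-m)$ is the best affine approximation to $\nabla u$ in $L^2(\mathcal N(m,\Sigma))$. Let $\Lambda$ be the constant of Lemma 1, which depends only on $\Gamma$.

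**Definition 1.** The target $\nu$ is *contracting above scale* $\underline s\ge0$ if the following hold for some $c_0>0$.

(a) $M(x)-M_*\ge c_0\operatorname{dist}(x,\arg\min M)$ for all $x$.

(b) Let $\Sigma\succ0$ have condition number at most $\Lambda$ and satisfy $\underline s^2\le\|\Sigma\|\le2\Gamma(1)$. Suppose that $W_1(\mu,\mathcal N(m,\Sigma))\le c_0\|\Sigma\|^{1/2}$, and that $u\in\mathcal U$ is a potential for $(\mu,\nu)$. Then $|b|\le c_0$ implies $A\succeq c_0\|\Sigma\|^{-1/2}I$.

Condition (b) says that once a Gaussian can no longer be improved by translation, the critic asks it to shrink.

**Theorem 1.** *Suppose that $\nu$ is contracting above scale $\underline s$. With high probability there are matrices $\Sigma_n\succ0$ with the following property. Let $n_*\le\infty$ be the first $n$ such that $t_n\ge k^{3/4}$ and $\|\Sigma_n\|<\underline s^2$. For all $n\le n_*$ with $t_n\le e^{ck}$,*
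$$W_1\big(\mu_n,\mathcal N(m_n,\Sigma_n)\big)\le k^{-c}\|\Sigma_n\|^{1/2}.$$
*If in addition $t_n\ge k^2$, then*
$$\|\Sigma_n\|^{1/2}+\operatorname{dist}(m_n,\arg\min M)\le C\Big(\frac{\log k}{\log t_n}\Big)^{\gamma}.$$
*In particular, if $\underline s=0$ and $\nu$ has a unique geometric median $y_0$, then*
$$W_1(\mu_n,\delta_{y_0})\le C\Big(\frac{\log k}{\log t_n}\Big)^{\gamma}\qquad\text{whenever }k^2\le t_n\le e^{ck}.\tag{4}$$

Under (4), the generator comes within any fixed distance of a point mass in polynomial time, and stays there for exponential time.

On the line the hypothesis can be made explicit. Let $y_0$ be a median of $\nu$, and let $p_-$ and $p_+$ be the masses strictly to its left and right. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\mathcal I(p)=\varphi(\Phi^{-1}(p))$, with $\mathcal I(0)=\mathcal I(1)=0$, and
$$\Delta=\mathcal I\big(\tfrac12+p_--p_+\big)-\mathcal I(p_-)-\mathcal I(p_+).$$

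**Theorem 2.** *Let $d=1$. The following hold with high probability.*

*i. If $\Delta>0$, then (4) holds, and $W_1(\mu_n,\nu)>M_*$ for every $n$ with $t_n\le e^{ck}$.*

*ii. If $\Delta<0$, then $W_1(\mu_n,\nu)\le M_*-c$ for some $n$ with $t_n\le k^C$.*

For $\nu=(1-p)\delta_0+p\delta_1$ with $p\le1/2$, we have $\Delta=\mathcal I(\frac12-p)-\mathcal I(p)$, so the threshold is exactly $p=1/4$. When $p_-=p_+$, the threshold for $p_-+p_+$ is $2\Phi(-\sqrt{2\log2})\approx0.239$. Neither threshold depends on the kernels, the scale of the initialization, or the distances between the modes.

## 5. Comparisons and examples

### 5.1 Comparison to TTC and to regression

TTC with parameter $\theta\in(0,1)$ is the iteration $\mu_{n+1}=(I-\theta W_1(\mu_n,\nu)\,v_n)_\#\mu_n$. On the line we take $v_n$ from the monotone coupling. The next proposition is an application of classical subgradient arguments [20].

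**Proposition 1.**

*i. Let $d=1$ and run TTC from $\mu_0=(G_0)_\#\zeta$. Almost surely,*
$$\min_{n<N}W_1(\mu_n,\nu)\le\frac{W_2(\mu_0,\nu)}{\sqrt{\theta(2-\theta)N}},$$
*and $\mathbb E\,W_2(\mu_0,\nu)$ is bounded independently of $k$.*

*ii. Let $d$ be arbitrary and $\delta>0$. There is a polynomial map $P$ on the latent sphere such that (2), with $v_n\circ G_n$ replaced by $(G_n-P)/|G_n-P|$, reaches $W_1(\mu_n,\nu)\le\delta$ by time $k^{C(\delta)}$ with high probability.*

So for a coin with $p<1/4$, the optimal critic succeeds without the generator, and the generator succeeds with a fixed assignment of targets. Used together, they fail for exponentially long.

### 5.2 Data in higher dimension

On the line, $\Delta>0$ requires a mode carrying most of the data. In high dimension a much lighter mode can cause collapse.

**Theorem 3.** *In each of the following cases, (4) holds with high probability.*

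*i. The dimension $d$ is arbitrary and $\nu(\{y_0\})\ge1-p_0$, where $p_0>0$ depends only on $d$ and $\Gamma$.*

*ii. The number $q\in(0,1)$ is arbitrary, $d\ge d_0(q,\Gamma)$, $D\ge D_0(d,q,\Gamma)$, $y_0=0$, and*
$$\nu=q\,\delta_0+\frac{1-q}{d}\sum_{i=1}^d\delta_{De_i}.$$

For instance, take a dataset of large images, of which one percent are blank and the rest have a single bright pixel, evenly distributed over the positions. The generator learns to produce essentially only blank images.

## 6. Discussion and conclusion

### 6.1 Discussion of limitations

We treat full-batch descent at infinite width. Minibatch noise, Adam, large steps and feature learning are not covered, and may shorten the collapse. The constants are too poor to give predictions at practical latent dimensions. All of our collapsing examples have an atom at the geometric median.

We do not prove a matching upper bound on the escape time, and we do not treat $\Delta=0$. For $\Delta<0$ we prove that training beats every constant generator, but not that it converges to $\nu$.

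### 6.2 Conclusion

In the kernel regime, misalignment alone can cause exponentially long mode collapse from a typical initialization. On the line, the masses on either side of the median determine the threshold. There, removing the generator as proposed in [15] can turn an exponential number of steps into a number independent of the latent dimension.

# Appendix A. Proofs

## A.1 Notation and standard tools

We write $\|\cdot\|$ for the $L^2(\zeta)$ norm of a function, and for the operator norm of a matrix or operator. We put $\psi^\sigma(x)=\mathbb E\psi(x+\sigma Z)$. If $\psi$ is 1-Lipschitz, the derivatives of $\psi^\sigma$ of order $i\ge1$ are $O(\sigma^{1-i})$.

Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$, a space of dimension $N_j$. Its kernel is $N_jQ_j(z\cdot z')$, where $Q_j(1)=1$ and $\|Q_j\|^2=1/N_j$. We have
$$\frac{N_{j+1}}{N_j}=\frac{(2j+k)(j+k-2)}{(2j+k-2)(j+1)},\qquad tQ_j=\frac{(j+k-2)Q_{j+1}+jQ_{j-1}}{2j+k-2}.$$
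Expand $\Gamma=\sum\alpha_j^2Q_j$ and $\Theta=\sum\lambda_jN_jQ_j$. Then $\mathcal K=\sum\lambda_j\Pi_j$ and $G_0=\sum\alpha_j\xi_j$. The $\xi_j$ are independent Gaussian harmonics of degree $j$, with $\xi_j(z)\sim\mathcal N(0,I)$ and covariance operator $\Pi_j/N_j$. Put
$$R_\ell=\Pi_{>\ell}G_0,\qquad s_\ell^2=\sum_{j>\ell}\alpha_j^2.$$

We use the following known results.

- **(T1)** [3] A polynomial $f$ of degree at most $j$ satisfies $\|f\|_{L^4(\zeta)}\le3^{j/2}\|f\|$.
- **(T2)** (Gaussian concentration.) If $F$ is a Gaussian element of a Hilbert space whose covariance has norm at most $\varrho$, and $f$ is 1-Lipschitz, then $\mathbb P(f(F)>\mathbb Ef(F)+r)\le e^{-r^2/2\varrho}$.
- **(T3)** [11] Let $Z,Z'$ be jointly Gaussian standard vectors whose cross-covariance has norm $\rho$. If $\chi$ is orthogonal to affine functions, then $|\mathbb E\chi(Z)\chi(Z')|\le\rho^2\,\mathbb E\chi(Z)^2$.
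- **(T4)** [19] If $f$ is a smooth Lipschitz map into a finite-dimensional normed space and $Z,Z'$ are independent standard Gaussian vectors, then $\mathbb E\|f(Z)-\mathbb Ef(Z)\|\le\frac\pi2\mathbb E\|Df(Z)Z'\|$.
- **(T5)** [21] For symmetric $N\times N$ matrices $M_a$ and independent standard normals $g_a$, we have $\mathbb E\|\sum g_aM_a\|\le(2\log(2N)\,\|\sum M_a^2\|)^{1/2}$.
- **(T6)** [12] For $\delta\le r$, the 1-Lipschitz functions vanishing at $0$ have a $\delta$-net of log-cardinality at most $C_d(r/\delta)^d$ for the supremum norm on the ball of radius $r$.

**Lemma 1.** *For large $k$ and $0\le j\le k/30$,*
$$\alpha_j^2\asymp(1+j)^{-1-2\gamma},\quad \lambda_jN_j\asymp(1+j)^{-1-\gamma'},\quad s_j\asymp(1+j)^{-\gamma},\quad \frac{\lambda_j}{\lambda_{j+1}}\asymp\frac k{j+1}.$$
*Moreover, $\lambda_i\le C\lambda_j$ and $\alpha_i^2/N_i\le C\alpha_j^2/N_j$ for all $i\ge j$. In particular, for $1\le j\le k/30$ the ratio $4s_{j-1}^2/s_j^2$ is bounded by a constant $\Lambda$ depending only on $\Gamma$.*

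*Proof.* The recurrence for $Q_j$ defines a birth and death chain $(J_i)$, started at $0$, such that $t^i=\mathbb EQ_{J_i}(t)$. Hence $\alpha_j^2=\sum_{i\ge j}\Gamma_i\,\mathbb P(J_i=j)$.

Below a level $j\le k/10$ the chain has drift at least $1/2$, so it reaches $j$ in expected time at most $2j$. Jensen's inequality gives $\alpha_j^2\ge c(1+j)^{-1-2\gamma}$ in this range.

The expected numbers of visits form the minimal nonnegative solution of $x=\delta_0+x\mathsf P$, where $\mathsf P$ is the transition matrix. Substitution shows that $x_j=(2j+k-2)/(k-3)$ is a solution. Thus $\alpha_j^2\le C(1+j)^{-1-2\gamma}(1+j/k)$ for every $j$.

The same argument applies to $\lambda_jN_j$. The remaining claims follow from the formula for $N_{j+1}/N_j$ and from
$$\sum_{j<i\le2j+1}\alpha_i^2\le s_j^2\le\sum_{i>j}\Gamma_i.\qquad\square$$

## A.2 Estimates on the critic field

Write $m-x=(X-Y)+(Y-x)+(m-X)$. For all $m,x\in\mathbb R^d$ we obtain
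$$\mathbb EV\cdot(m-x)\ge W_1(\mu,\nu)-M(x)-\mathbb E|X-m|,\qquad |W_1(\mu,\nu)-M(m)|\le\mathbb E|X-m|,\tag{5}$$
where the second bound is the triangle inequality.

Put $\pi_r(x)=\min(1,r/\operatorname{dist}(x,\operatorname{spt}\nu))$. The error in linearizing $|X+h-Y|$ is at most $\min(2|h|,|h|^2/(2|X-Y|))$. Therefore
$$|X+h-Y|\le|X-Y|+V\cdot h+r\pi_r(X)\big(1+|h|^2/r^2\big).\tag{6}$$

**Lemma 2.** *Let $u$ be a potential for $(\mu,\nu)$. Suppose that $\mu$ is within $W_1$-distance $\delta$ of a mixture of Gaussians with covariance $\sigma^2I$. Then, for $0<r\le\sigma$,*
$$\mathbb E|V-\nabla u^r(X)|^2+\mathbb E\pi_r(X)\le C\big(\sqrt{r/\sigma}+\delta/r\big),$$
*where $C$ depends only on $d$ and the number of atoms of $\nu$.*

*Proof.* Fix $(X,Y)$ and set
$$f(Z)=u(X)+rV\cdot Z+r\pi_r(X)(1+|Z|^2)-u(X+rZ).$$
Since $u(X+h)\le u(Y)+|X+h-Y|$, (6) gives $0\le f\le2r(1+|Z|^2)$. Also $\mathbb E_Z[fZ]=r(V-\nabla u^r(X))$. Cauchy–Schwarz, in the form $|\mathbb E_Z[fZ]|^2\le\mathbb E_Z[f]\,\mathbb E_Z[f|Z|^2]$, yields
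$$|V-\nabla u^r(X)|^2\le C\Big(\frac{u-u^r}{r}+(1+d)\pi_r\Big)(X).$$
Both $(u-u^r)/r$ and $\pi_r$ are $2/r$-Lipschitz, so replacing $\mu$ by the mixture costs $C\delta/r$. Against $\mathcal N(x,\sigma^2I)$, the first function has integral $(u^\sigma-u^{\sqrt{\sigma^2+r^2}})(x)/r\le Cr/\sigma$. The second is at most $\sum_i(r/|\cdot-y_i|)^{1/2}$, whose integral is at most $C\sqrt{r/\sigma}$. $\square$

## A.3 The part of the critic seen by the generator

**Lemma 3.** *Let $F$ be a centred Gaussian field with $\mathbb E|F(z)|^2\le C$, whose covariance operator has norm at most $\varrho$. Let $\delta\le1$, and fix functions $P,h$ with $\|P\|_{L^4}\le1/\delta$ and $\|h\|\le1$. With probability at least $1-e^{-\delta^2/2\varrho}$,*
$$\sup_{\psi\in1\text{-Lip}}\big\langle\psi(P+F)-\mathbb E\psi(P+F),\,h\big\rangle\le C\big(\delta+\sqrt\varrho\,\delta^{-2d}\big).$$

*Proof.* We may assume $\psi(0)=0$. By (T6) with radius $\delta^{-3}$, there is a family of log-cardinality $C\delta^{-4d}$ that approximates each $\psi(x)$ within $\delta+2\delta^3|x|^2$. Passing to this family changes the expected supremum by at most $C\delta$. Each of its members gives a centred 1-Lipschitz function of $F$, so by (T2) the expected maximum is at most $C\sqrt\varrho\,\delta^{-2d}$. Finally, apply (T2) to the supremum itself. $\square$

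From now on $1\le\ell\le c_1k$, where $c_1$ is a small constant chosen last. Set
$$K=k/\ell,\quad\varepsilon=\varepsilon_\ell=K^{-\ell},\quad s=s_\ell,\quad J=10\ell,\quad J'=50d\ell,\quad\sigma=s_{J'}\asymp s.$$
In this subsection and the next, $o(1)$ denotes a quantity tending to zero as $K\to\infty$, uniformly in $\ell$. It can be made small by the choice of $c_1$.

With this convention, $C^\ell$ and all fixed powers of $\ell$, $1/s$ and $\log K$ are at most $\varepsilon^{-o(1)}$. We also have $\varepsilon\le1/k$. For $j\le C\ell$, both $N_j$ and $1/\lambda_j$ equal $\varepsilon^{-j/\ell+o(1)}$.

Given $m\in\mathbb R^d$, matrices $B=(B_j)_{j\ge1}$ and a mean-zero function $E$, define
$$F=\sum_{j\ge1}B_j\xi_j,\qquad\Sigma=\sum_{j\ge1}B_jB_j^T,\qquad\varrho=\sup_{j\ge1}\frac{\|B_j\|^2}{N_j},\qquad G=m+F+E.$$
Call $(m,B,E)$ *$\ell$-admissible* if:

- **(A1)** $|m|\le k$, $\|B_j\|\le2\alpha_j$ for all $j$, and $\varrho\le s^2/(\ell N_{\ell-1}\log^2K)$.
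- **(A2)** $\|B_j-\alpha_jI\|\le\varepsilon^8\alpha_j$ for $j>J$, and $\|\Pi_{>J}(G-G_0)\|\le\varepsilon^8$.
- **(A3)** $\|E\|\le\varepsilon^{1/25}$.

Condition (A1) implies $\varrho\le\varepsilon^{1/3}$. For $\ell=1$ this follows from $\|B_j\|\le2\alpha_j$.

**Proposition 2.** *With high probability, the following holds simultaneously for all $\ell\le c_1k$ and all $\ell$-admissible triples. Let $\mu=G_\#\zeta$, let $u\in\mathcal U$ be a potential and $v$ a critic field for $\mu$, and define $b,A$ by (3). Then*
$$W_1(\mu,\mathcal N(m,\Sigma))\le\varepsilon^{1/(30d)},\tag{7}$$
$$v\circ G=b+A(F+E)+HE+w.\tag{8}$$
*Here $H$ is a multiplication operator with $\|H\|\le C/s$ and $\|\Pi_{<\ell}H\Pi_{<\ell}\|\le o(1)/s$, and*
$$\|\Pi_jw\|^2\le\varepsilon^{-o(1)}(\varrho+\varepsilon)N_j^{1/2}\qquad\text{for all }j\ge0.\tag{9}$$

*Proof.* By (T2), we may assume that $\|R_0\|\le C$.

*Step 1: high degrees act as noise.* Condition on $R_J-R_{J'}$. Apply Lemma 3 to the field $R_{J'}$, with $\delta=\varepsilon^8$ and $P=P_0+R_J-R_{J'}$. Here $P_0$ and $h$ are polynomials of degree at most $J$, with $\|P_0\|\le C$ and $\|h\|\le1$. The bound on $\|P\|_{L^4}$ follows from (T1), and the covariance of $R_{J'}$ has norm at most $\varepsilon^{50d-o(1)}$.

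A $\delta$-net of pairs $(P_0,h)$ has log-cardinality at most $\varepsilon^{-10-o(1)}$, while each pair fails with probability at most $\exp(-\varepsilon^{-33})$. Take a union bound, use (A2), and absorb $m$ by translating $\psi$. For all admissible $G$ and all 1-Lipschitz $\psi$, we get
$$\big\|\Pi_{\le J}\big[\psi(G)-\psi^\sigma(G-R_{J'})\big]\big\|\le C\varepsilon^8.\tag{10}$$

The constant component of (10) says that $\mu$ is within $C\varepsilon^8$ of a Gaussian mixture. Lemma 2 with $r=\varepsilon^4$, together with Jensen's inequality, gives $\|v(G)-\nabla u^r(G)\|\le\varepsilon^{1-o(1)}$. Now apply (10) to the $C/r$-Lipschitz coordinates of $\nabla u^r$, and use $|\nabla(u^r)^\sigma-\nabla u^\sigma|\le Cr/\sigma$. With $F'=F-R_{J'}$, the result is
$$\big\|\Pi_{\le J}\big[v(G)-\nabla u^\sigma(m+F'+E)\big]\big\|\le\varepsilon^{1-o(1)}.\tag{11}$$

*Step 2: three estimates for a fixed Gaussian field.* Fix deterministic $m,B$ satisfying (A1), with $B_j=\alpha_jI$ for $j>J$, and fix $u\in\mathcal U$. Put $\chi(x)=\nabla u^\sigma(m+x)-b-Ax$. We claim that, outside an event of probability $\exp(-c\ell^2\log^2K)$,
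$$W_1(F_\#\zeta,\mathcal N(0,\Sigma))\le C\varepsilon^{1/(20d)},\tag{12}$$
$$\|\Pi_j\chi(F')\|^2\le\varepsilon^{-o(1)}(\varrho+\varepsilon)N_j^{1/2}\qquad(0\le j\le J),\tag{13}$$
$$\big\|\Pi_{<\ell}\big(\nabla^2u^\sigma(m+F')-A\big)\Pi_{<\ell}\big\|\le o(1)/s.\tag{14}$$

Estimate (12) is Lemma 3 with $P=0$, $h=1$ and $\delta=\varepsilon^{1/(20d)}$.

For (13), note that $F'(z)$ has covariance $\Sigma-\sigma^2I\succeq(s_J^2-s_{J'}^2)I\succeq cs^2I$. Under this law, $\chi$ is orthogonal to affine functions and has second moment at most one. The cross-covariance
$$\mathcal C(z,z')=\sum_{1\le i\le J'}B_iB_i^TQ_i(z\cdot z')$$
has degree at most $J'$ and squared $L^2$ norm at most $C\varrho$. By (T3), Cauchy–Schwarz and (T1),
$$\mathbb E\|\Pi_j\chi(F')\|^2\le Cs^{-4}N_j\iint|Q_j|\,|\mathcal C|^2\,d\zeta\,d\zeta\le Cs^{-4}3^{J'}N_j^{1/2}\varrho.$$
The function $\|\Pi_j\chi(\cdot)\|$ is $C/s$-Lipschitz. Applying (T2) with deviation $Cs^{-1}\sqrt\varrho\,\ell\log K$ proves (13).

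For (14), let $[f]=\|\Pi_{<\ell}\,f\,\Pi_{<\ell}\|$, where the scalar function $f$ acts by multiplication. This seminorm depends only on $\Pi_{\le2\ell}f$, and $[f]\le3^\ell\|f\|$ by (T1). Let $\phi$ be an entry of $\nabla^2u^\sigma(m+\cdot)-A$. It is $Cs^{-2}$-Lipschitz, and $\mathbb E\phi(F')=0$.

If $\tilde F'$ is an independent copy of $F'$, then $\nabla\phi(F')\cdot\tilde F'$ is conditionally Gaussian, with covariance of norm at most $C\varrho s^{-4}$. The expectation of a seminorm increases with the Gaussian covariance. Hence (T4) gives
$$\mathbb E[\phi(F')]\le C\sqrt\varrho\,s^{-2}\,\mathbb E\Big[\sum_ag_af_a\Big],$$
where the brackets denote the seminorm and $(f_a)$ is an orthonormal basis in degrees at most $2\ell$.

Let $(h_i)_{i\le N}$ be an orthonormal basis in degrees less than $\ell$. Then $N\le2N_{\ell-1}$ and $\sum_ih_i^2\equiv N$. For a unit vector $h$ in their span, Bessel's inequality gives
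$$\sum_a\|\Pi_{<\ell}(f_ah)\|^2=\sum_{i,a}\langle f_a,hh_i\rangle^2\le\sum_i\|hh_i\|^2=N.$$
Since $\log(2N)\le C\ell\log K$, (T5) and (A1) bound the expected seminorm of $\phi(F')$ by $C/(s\sqrt{\log K})$. This seminorm is a $C3^\ell s^{-2}$-Lipschitz function of $F'$, and $\varrho\le\varepsilon^{1/3}$. So (T2) proves (14).

*Step 3: uniformity.* Modulo constants, $\mathcal U$ is a bounded finite-dimensional family. Measure $u$ in the supremum norm and $B$ in the norm $\sup_j\|B_j\|/\alpha_j$. The admissible parameters $(m,B,u)$ then have a $C\varepsilon^8$-net of log-cardinality $C\ell^2\log K$, consisting of parameters of the kind treated in Step 2.

Moving to a net point changes $\varrho$ and the left sides of (12)–(14) by at most $\varepsilon^7$. Because $\ell\log K\ge\log k$, a union bound over the net and over $\ell$ makes all three estimates uniform with high probability.

Now (7) follows from (12) and (A3). Set
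$$H=\int_0^1\nabla^2u^\sigma(m+F'+tE)\,dt-A.$$
It differs from the matrix field in (14) by at most $C|E|/s^2$ pointwise. Since $3^\ell\|E\|/s=o(1)$, it satisfies the stated bounds. Identity (8) holds with
$$w=\big[v(G)-\nabla u^\sigma(m+F'+E)\big]+\chi(F')-AR_{J'}.$$
For $j\le J$, (9) follows from (11) and (13). For $j>J$, it follows from $\|w\|\le C/s$ and $\varepsilon N_j^{1/2}\ge1$. $\square$

## A.4 Proof of Theorem 1

Work on the event that Proposition 2 holds and $|m_0|\le\sqrt k$. The rest of the argument is deterministic.

Divide the steps into stages $\ell=1,\dots,\lfloor c_1k\rfloor$. Stage $\ell$ has $\lceil Ts/(\eta\lambda_\ell)\rceil$ steps, where $T=\sqrt{\log K}$. The symbols $K,T,s,\varepsilon$ refer to the current stage, and we put $\tau_j=\eta\lambda_j/s$. By (2) and Lemma 1, $\eta/s=o(1)$ and $\tau_j\le C/k$ for $j\ge1$. Also $\lambda_1\ge\dots\ge\lambda_\ell\ge\lambda_j$ for $j>\ell$.

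Let $\mathcal T_n$ be the sum of $\eta/s$ over the steps before $n$. Each stage lasts a time at least $ck$, and the last one ends after time $e^{ck}$. During stage $\ell$,
$$t_n\le C\mathcal T_n\le CT/\lambda_\ell\le\varepsilon^{-1-o(1)}.\tag{15}$$

Choose potentials $u_n\in\mathcal U$ for $(\mu_n,\nu)$, and define
$$B_{j,0}=\alpha_jI,\qquad B_{j,n+1}=(I-\eta\lambda_jA_n)B_{j,n}.$$
Here $F_n,\Sigma_n,\varrho_n$ are built from $(B_{j,n})_j$ as in Section A.3, and $b_n,A_n$ are given by (3) for $(u_n,m_n,\Sigma_n)$. Put $E_n=G_n-m_n-F_n$. Because the Gaussian field $F_n$ is driven by the actual critics, we will never have to compare two different potentials.

Call a step *regular* if its triple is admissible for its stage and
$$\tfrac12s_\ell^2I\preceq\Sigma_n\preceq2s_{\ell-1}^2I.\tag{16}$$
Step $0$ is regular. We show that a step up to $n_*$ is regular whenever all earlier steps are. A superscript $+$ denotes the value after one update.

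*Step 1: the mean.* Let $\mathcal L_n=W_1(\mu_n,\nu)$ and $g=v_n\circ G_n$. Apply (6) with $r=\eta$ and $h=-\eta\mathcal Kg(z)$, drawing $Y$ from its conditional law given $X=G_n(z)$. This gives
$$\mathcal L^+\le\mathcal L-\eta\langle g,\mathcal Kg\rangle+C\eta\,\mathbb E\pi_\eta(X).$$
By (7) and Lemma 2 with $r=\max(\eta,\varepsilon^{1/(60d)})$, we have $\mathbb E\pi_\eta\le\mathbb E\pi_r=o(1)$. By (8) and (9), $\Pi_0g=b+o(1)$. Hence
$$\mathcal L^+\le\mathcal L-\eta\big(\lambda_0|b|^2-o(1)\big).\tag{17}$$

At a regular step, $\mathbb E|X-m|\le Cs$. Use (5) with $x$ the median nearest to $m$, together with Definition 1(a). This shows that $|\Pi_0g|\ge c$ whenever $\mathcal L\ge M_*+Cs$, for a large enough $C$. Above this level, $\mathcal L$ therefore falls by $c\eta$ per step. In any case, it changes by at most $C\eta$ per step.

Since $\mathcal L_0\le C\sqrt k$ and each stage lasts a time at least $ck$, it follows that
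$$\mathcal L+|m|\le C\sqrt k\ \text{ in stage }1,\qquad|\mathcal L-M_*|+\operatorname{dist}(m,\arg\min M)\le Cs\ \text{ in later stages}.\tag{18}$$

*Step 2: contraction on average.* Let $a_n\ge-C/s$ be the least eigenvalue of $A_n$. At regular steps before $n_*$ with $t_n\ge k^{3/4}$, Definition 1(b) gives
$$sa_n\ge4c_2-C|b_n|^2$$
for a constant $c_2\in(0,1)$. Combine this with (17) and (18), and use the crude bound on $a_n$ before time $k^{3/4}$. Over any run of consecutive steps within one stage,
$$\sum\eta a_n\ge3c_2\sum\eta/s-Ck^{3/4}.$$

Define $\Psi_0=0$ and $\Psi^+=\big(\Psi+\eta(2c_2/s-a_n)\big)_+$. Then $\Psi_n$ is the largest sum of the increments $\eta(2c_2/s-a)$ over a run ending just before $n$. Complete stages contribute negatively, and a run meets at most two incomplete stages. Thus $0\le\Psi\le Ck^{3/4}$, and $\lambda_j\Psi=o(1)$ for $j\ge1$. By construction,
$$\|I-\eta\lambda_jA_n\|\le\exp\big(-2c_2\tau_j+\lambda_j(\Psi^+-\Psi)\big).\tag{19}$$

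*Step 3: the Gaussian field.* From (19),
$$\|B_{j,n}\|\le(1+o(1))\,\alpha_je^{-2c_2\lambda_j\mathcal T_n}.\tag{20}$$
For $j\ge\ell$ this gives $\|B_j\|^2/N_j\le Cs^2/(\ell KN_{\ell-1})$.

For $j<\ell$, put $x=\lambda_j/\lambda_{\ell-1}\ge1$. The previous stage ensures that $\lambda_j\mathcal T_n\ge Tx$. Comparing consecutive ratios in Lemma 1 gives $\alpha_j^2/N_j\le x^2\alpha_{\ell-1}^2/N_{\ell-1}$. Therefore
$$\frac{\|B_j\|^2}{N_j}\le\frac{Cs^2}{\ell N_{\ell-1}}\,x^2e^{-4c_2Tx}\le\frac{s^2}{\ell N_{\ell-1}\log^2K}.$$
Together with (18), this proves (A1). It also gives $\sum_{j<\ell}\|B_j\|^2=o(1)s^2$, and hence the upper bound in (16).

For $j>\ell$, (15) gives
$$\|B_j/\alpha_j-I\|\le e^{C\lambda_j\mathcal T_n}-1\le CT\lambda_j/\lambda_\ell=o(1).$$
This proves the lower bound in (16), and the right side is at most $\varepsilon^8$ when $j>J$. Likewise, $\|\Pi_{>J}(G_n-G_0)\|\le t_n\sup_{j>J}\lambda_j\le\varepsilon^8$. So (A2) holds.

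We also record a consequence of (20). Summing the geometric series for each $j<\ell$ gives
$$\sum_{n\text{ in stage }\ell}\tau_\ell\,\varrho_n\le\frac{CT}{N_\ell}+C\sum_{1\le j<\ell}\frac{\lambda_\ell}{\lambda_jN_j}\le\varepsilon^{1-o(1)}.\tag{21}$$

*Step 4: the error in the slow degrees.* It remains to prove (A3). By (8),
$$\Pi_jE^+=(I-\eta\lambda_jA)\Pi_jE-\eta\lambda_j\Pi_j(HE+w),\qquad j\ge1.$$
Set $x_j=e^{-\lambda_j\Psi}\|\Pi_jE\|$, which is at least $\frac12\|\Pi_jE\|$, and set $r_j=s\|\Pi_j(HE+w)\|$. By (19) and convexity of the square,
$$x_j^+\le(1-c_2\tau_j)x_j+\tau_jr_j,\qquad(x_j^+)^2\le(1-c_2\tau_j)x_j^2+\tau_jr_j^2/c_2.\tag{22}$$
Define
$$S_i=\sum_{j=1}^ix_j^2,\qquad U_i=\sum_{j=1}^i\frac{\lambda_i}{\lambda_j}x_j^2,\qquad U=\sum_{j\ge1}\frac{\lambda_\ell}{\lambda_j}x_j^2.$$
These vanish initially. They satisfy $x_i^2\le U_i\le S_i$ for $i\le\ell$, and $\sum_{j\ge\ell}x_j^2\le U$.

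Let $1\le i<\ell$. Proposition 2 and the bound $\varrho\le C/N_{\ell-1}$ give
$$\sum_{j=1}^ir_j^2\le o(1)S_i+C\sum_{j>i}x_j^2+\varepsilon^{1/4-o(1)}.$$
Summing (22) with weights $\lambda_i/\lambda_j$, we get
$$U_i^+\le U_i+\tau_i\Big(-\frac{c_2}2S_i+C\sum_{j>i}x_j^2+\varepsilon^{1/4-o(1)}\Big).\tag{23}$$

For $j\ge\ell$ we use the first inequality in (22) instead. For any $\delta\ge\tau_\ell$, Young's inequality gives
$$\frac{\lambda_\ell}{\lambda_j}(x_j^+)^2\le\Big(1+\frac{\tau_\ell}\delta\Big)\frac{\lambda_\ell}{\lambda_j}x_j^2+2\delta\tau_\ell\frac{\lambda_j}{\lambda_\ell}r_j^2.$$
Since $\sum_{j\ge\ell}\lambda_jN_j^{1/2}\le\Theta(1)N_\ell^{-1/2}$, (9) implies
$$\sum_{j\ge\ell}\frac{\lambda_j}{\lambda_\ell}r_j^2\le C(S_{\ell-1}+U)+\varepsilon^{-1/2-o(1)}(\varrho_n+\varepsilon).$$
Sum over $j\ge\ell$. If $\ell\ge2$, add $\lambda_\ell/\lambda_{\ell-1}$ times (23) with $i=\ell-1$. Choosing $\delta$ to be a small constant absorbs $S_{\ell-1}$ and leaves
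$$U^+\le(1+C\tau_\ell)U+\tau_\ell\,\varepsilon^{-o(1)}\big(\varepsilon^{1/4}+\varepsilon^{-1/2}\varrho_n\big).$$
By (21), we have $U\le e^{CT}(U_{\rm start}+\varepsilon^{1/4-o(1)})$ throughout the stage.

On entering stage $\ell\ge2$, the quantity $U$ is multiplied by $\lambda_\ell/\lambda_{\ell-1}\le C/K$. Moreover, $\varepsilon_{\ell-1}\le K\varepsilon_\ell$ and $e^{CT}=K^{o(1)}$. Induction over the stages now gives
$$U\le\varepsilon^{1/5}.\tag{24}$$

*Step 5: the error in the fast degrees.* Let $\ell\ge2$, and put $\bar U=\max_{1\le i<\ell}C_1^iU_i$ for a large constant $C_1$. By (24),
$$\sum_{j>i}x_j^2\le\frac{C_1^{-i}\bar U}{C_1-1}+\varepsilon^{1/5}.$$
Since $C_1^\ell\le\varepsilon^{-o(1)}$, (23) gives
$$C_1^iU_i^+\le\Big(1-\frac{c_2\tau_i}4\Big)\bar U+\frac{c_2\tau_i}4\,\varepsilon^{1/6}.$$
So $(\bar U-\varepsilon^{1/6})_+$ contracts by a factor $1-c_2\tau_{\ell-1}/4$ at each step, and by $e^{-cK}$ over the whole stage.

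Suppose that $\bar U\le2\varepsilon_{\ell-1}^{1/6}$ at the start of the stage. Then this bound persists, and it improves to $2\varepsilon_\ell^{1/6}$ at the end. The term added to the maximum in the next stage satisfies $C_1^\ell U_\ell\le C_1^\ell U\le\varepsilon_\ell^{1/6}$. The last estimate, with $\ell=1$, also starts the induction.

As $\varepsilon_{\ell-1}\le\varepsilon^{1/2}$ for $\ell\ge2$, we conclude that
$$\|E\|^2\le4(\bar U+U)\le C\varepsilon^{1/12},$$
with $\bar U=0$ in stage 1. This proves (A3), and completes the proof of regularity.

The first assertion of the theorem follows from (7) and (16). Stage 1 ends before time $k^2$, and (15) gives $t_n\le k^{2\ell}$. Hence $s_\ell\le C(\log k/\log t_n)^\gamma$ for $t_n\ge k^2$. The remaining assertions follow from (16) and (18). $\square$

## A.5 Proof of Theorem 2

Take $y_0=0$. The function $M$ is convex, coercive and piecewise linear, so Definition 1(a) holds. Let $Y$ be the nondecreasing function of $Z$ with law $\nu$. For $s\ge0$,
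$$f(m,s):=W_1(\mathcal N(m,s^2),\nu)=\mathbb E|m+sZ-Y|,$$
and this function is convex and coercive.

We first show that $\Delta$ governs the behaviour of $f$ near $(0,0)$. Put $r=\frac12+p_--p_+$. Let $\chi$ take the values $+1,-1,+1,-1$ when $\Phi(Z)$ lies in $(0,p_-)$, $(p_-,r)$, $(r,1-p_+)$, $(1-p_+,1)$, respectively. Then
$$\mathbb E\chi=0,\qquad\mathbb E[\chi Z]=2\Delta,\qquad-\chi Y=|Y|.$$
Testing $m+sZ-Y$ against $\chi$ gives
$$f(m,s)\ge M_*+2\Delta s.\tag{25}$$
Conversely, the right derivative of $s\mapsto f(-xs,s)$ at $0$ equals
$$2\Delta+\mathbb E\big[1_{Y=0}\big(|Z-x|-\chi\cdot(Z-x)\big)\big].$$
This tends to $2\Delta$ as $x\to\Phi^{-1}(r)\in[-\infty,\infty]$. Thus $\min f<M_*$ when $\Delta<0$.

Next we relate $f$ to the critic. Let $\beta>0$, and suppose that $s>0$, $0\le s'\le s$ and
$$f(m,s)-f(m',s')\ge\beta(|m-m'|+s).\tag{26}$$
Let $u$ be a potential for $(\mu,\nu)$, where $W_1(\mu,\mathcal N(m,s^2))\le c_0s$. We claim that if $c_0$ is small in terms of $\beta$, then
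$$(b,sA)\cdot e\ge\beta/2,\qquad\text{where }e=\frac{(m-m',\,s-s')}{|m-m'|+s}.\tag{27}$$

To see this, set $\tilde f(m,s)=\mathbb Eu(m+sZ)-\int u\,d\nu$. Then $\tilde f\le f$ everywhere, and $\tilde f\ge f-2c_0s$ at the given point. The gradient of $\tilde f$ is $(b,sA)$, and its second derivatives are $O(1/s)$. For $\delta\le1/2$, convexity shows that moving by $-\delta se$ lowers $f$ by at least $\beta\delta s$. Taylor's formula therefore gives
$$(b,sA)\cdot e\ge\beta-C\delta-2c_0/\delta,$$
which proves (27). In particular, $|b|\le\beta/4$ implies $sA\ge\beta/4$.

*Part i.* If $\Delta>0$, then $p_\pm<1/2$, so the median is unique. Combining (25) with $f(m,s)\ge M_*+c|m|-s$ gives (26) for $(m',s')=(0,0)$. Thus $\nu$ is contracting above scale $0$, and (4) holds. Theorem 1 and (25) also give
$$W_1(\mu_n,\nu)\ge M_*+(2\Delta-k^{-c})\sqrt{\Sigma_n}>M_*.$$

*Part ii.* Let $(m^*,s^*)$ minimize $f$, with $s^*$ as large as possible. Choose $\underline s>s^*$ such that $\min_mf(m,\underline s)<M_*$. By convexity, $\min_mf(m,s)<M_*$ for all $s\in(0,\underline s]$. By continuity and coercivity, (26) holds with $(m',s')=(m^*,s^*)$ whenever $\underline s^2\le s^2\le2\Gamma(1)$. So $\nu$ is contracting above scale $\underline s$.

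By (16), the step $n_*$ occurs within a bounded number of stages, and hence by time $k^C$. Until then, $\Sigma_n$ changes at rate $O(1/k)$. During the last $k^{3/4}$ units of time before $n_*$, we therefore have $c\le\sqrt{\Sigma_n}\le\underline s+o(1)$ as $k\to\infty$. By (17) and (18), some step in this window has $b_n=o(1)$.

At that step, put $s=\sqrt{\Sigma_n}$. If $f(m_n,s)-\min_mf(m,s)$ stayed bounded away from zero, then (26) would hold with $s'=s$ and a fixed $\beta$. Then (27) would contradict $b_n=o(1)$. Consequently
$$W_1(\mu_n,\nu)\le\min_mf(m,s)+o(1)\le M_*-c.\qquad\square$$

## A.6 Proof of Theorem 3

Take $y_0=0$. We have $M(x)-M(0)\ge(1-2p_0)|x|$ in case i, and $M(x)-M(0)\ge(q-d^{-1/2})|x|$ in case ii. By Theorem 1, it remains to verify Definition 1(b) with $\underline s=0$.

Suppose that it fails along a sequence of targets with $\nu(\{0\})\to1$ in case i, or with $D\to\infty$ in case ii. After rescaling space, we obtain a sequence of data satisfying
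$$I\preceq\Sigma\preceq\Lambda I,\qquad W_1(\mu,\mathcal N(m,\Sigma))\to0,\qquad b\to0,\qquad\limsup\lambda_{\min}(A)\le0.$$
In case ii, the rescaled $D$ still tends to infinity. Normalize $u(0)=0$.

*Case i.* The 2-Lipschitz function $|x|-u(x)$ vanishes on a set whose $\mu$-measure tends to one. It therefore tends to zero uniformly on each ball of fixed radius about $m$. So $b$ and $A$ are asymptotic to the corresponding quantities for the function $|x|$. For that function, $b\to0$ keeps $m$ bounded, and $A$ is uniformly positive definite on compact sets of parameters. This is a contradiction.

*Case ii.* Lemma 2, with $r\to0$ slowly, gives $\mathbb EV-b\to0$. Then (5) yields $\limsup|m|\le2\sqrt{\Lambda d}/(q-d^{-1/2})$. Write
$$u(x)=\min\Big(|x|,\ \min_i\big(|x-De_i|-D+\psi_i\big)\Big),\qquad\psi_i\ge0.$$
Each term attains the minimum on a set whose $\mu$-measure is at least the mass of its atom. These sets meet a fixed ball, so the $\psi_i$ are bounded.

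Along a subsequence we obtain limits $m,\Sigma$ and
$$u(x)=\min\Big(|x|,\ \min_i(\psi_i-x_i)\Big),$$
with $b=0$ and $\lambda_{\min}(A)\le0$. Let $X\sim\mathcal N(m,\Sigma)$, and let $\Omega_0,\dots,\Omega_d$ be the cells on which the respective terms are minimal. Ties are null sets, so the cells have probabilities exactly $q$ and $(1-q)/d$. In particular, every $\psi_i$ is positive.

We show that $A\succ0$ for large $d$. From here on, constants depend only on $q$ and $\Lambda$, and we write $\hat x=x/|x|$.

Anderson's inequality gives $\mathbb P(|X|\le r)\le\mathbb P(|Z|\le r)$. Hence $\mathbb E|X|^{-j}\le C_jd^{-j/2}$ for fixed $j$ and large $d$. By Cauchy–Schwarz,
$$\mathbb E\big[1_{\Omega_0}/|X|\big]\ge q^2/\mathbb E|X|\ge cd^{-1/2}.\tag{28}$$
The equation $b=0$ reads $\mathbb E[1_{\Omega_0}\hat X]=\frac{1-q}d\sum_ie_i$. If $m\ne0$, its component along $m$ gives
$$|m|\,\mathbb E\big[1_{\Omega_0}/|X|\big]\le d^{-1/2}+\mathbb E\frac{|\hat m\cdot(X-m)|}{|X|}\le Cd^{-1/2}.$$
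Thus $|m|\le C$.

The gradient of $u$ is $g_0=\hat x$ on $\Omega_0$ and $g_i=-e_i$ on $\Omega_i$. On the interface between $\Omega_i$ and $\Omega_j$, the outer normal of $\Omega_i$ is $\mathbf n=(g_i-g_j)/|g_i-g_j|$. Let $\varsigma$ be surface measure on the interfaces, weighted by $|g_i-g_j|$ and by the Gaussian density. For a unit vector $h$, the distributional Hessian of $u$ gives
$$h^TAh=\mathbb E\Big[1_{\Omega_0}\frac{1-(h\cdot\hat X)^2}{|X|}\Big]-\int(h\cdot\mathbf n)^2\,d\varsigma.\tag{29}$$
By (28), the first term is at least $cd^{-1/2}-Cd^{-3/2}$.

For the second term, put $f_i(x)=2h_i^2+2(h\cdot\hat x)^2+4\hat x_i^2$. Between $\Omega_i$ and $\Omega_j$ with $i,j\ge1$, we have $(h\cdot\mathbf n)^2\le h_i^2+h_j^2$. Between $\Omega_0$ and $\Omega_i$, we have $(h\cdot\mathbf n)^2\le f_i$, because either $|\hat x+e_i|\ge1$ or $4\hat x_i^2\ge1$.

Since $|g_i-g_j|=2g_i\cdot\mathbf n$, the divergence theorem gives, with $S=\Sigma^{-1}(X-m)$,
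$$\int(h\cdot\mathbf n)^2\,d\varsigma\le\sum_{i=1}^d\int_{\partial\Omega_i}f_i\,d\varsigma=2\sum_{i=1}^d\mathbb E\big[1_{\Omega_i}(f_iS_i-\partial_if_i)\big].$$
Each $S_i$ is a centred Gaussian of variance at most one, and $\mathbb P(\Omega_i)\le1/d$. By Hölder's inequality, the terms $2h_i^2$ contribute at most $Cd^{-3/4}$. The other terms contribute at most
$$C\,\mathbb E\,\frac{\big(1+|h\cdot X|+\max_i|X_i|\big)^2\big(1+\max_i|S_i|\big)}{|X|^2}\le\frac{C(\log d)^{3/2}}{d}.$$
So (29) is positive for $d\ge d_0(q,\Lambda)$, which is a contradiction. $\square$

## A.7 Proof of Proposition 1

*Part i.* For $z\ne z'$, we have $G_0(z)\ne G_0(z')$ almost surely. By Fubini's theorem, $\mu_0$ almost surely has no atoms. TTC preserves this property, because each of its steps is a piecewise translation.

The monotone coupling is therefore induced by a map, satisfies $X\ne Y$ almost surely, and is optimal for both $W_1$ and $W_2$. With $\mathcal L_n=W_1(\mu_n,\nu)$,
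$$W_2^2(\mu_{n+1},\nu)\le\mathbb E\big(|X-Y|-\theta\mathcal L_n\big)^2=W_2^2(\mu_n,\nu)-\theta(2-\theta)\mathcal L_n^2.$$
Summing over $n$ proves the bound. The last claim follows from $\mathbb E\|G_0\|^2=\Gamma(1)$.

*Part ii.* Polynomials are dense in $L^1(\mathcal N(0,I))$, and $\sqrt k(z_1,\dots,z_d)$ converges to $Z$ together with all moments. So there is a fixed polynomial $P$ in these variables with $W_1(P_\#\zeta,\nu)\le\delta/2$ for large $k$. Choose a fixed $\ell\ge\deg P$ such that $\|R_\ell\|\le\delta/4$ with high probability.

Put $G^*=P+R_\ell$ and $|f|_{\mathcal K}^2=\sum_j\|\Pi_jf\|^2/\lambda_j$. With high probability, $|G_0-G^*|_{\mathcal K}^2\le k^{\ell+1/2}$. The modified iteration is subgradient descent, in this norm, on the convex functional $\mathcal J(G)=\int|G-P|\,d\zeta$. Thus
$$|G_{n+1}-G^*|_{\mathcal K}^2\le|G_n-G^*|_{\mathcal K}^2-2\eta\big(\mathcal J(G_n)-\delta/4\big)+\eta^2\Theta(1).$$
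Summing up to time $k^{\ell+1}$ produces an $n$ with $\mathcal J(G_n)\le\delta/2$. For this $n$, we have $W_1(\mu_n,\nu)\le\delta$. $\square$
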